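# THE OPTIMAL BALANCING WEIGHT FOR PRIOR-GUIDED IMPORTANCE WEIGHTING IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prior-guided importance weighting (PGIW) fine-tunes a model without its pretraining data. It gives each of the $n$ target samples the weight $1+\alpha r$, where $r$ is the likelihood ratio between the pretrained and the conventionally fine-tuned model. The known formula for the optimal balancing weight $\alpha$ treats the number $d$ of parameters as fixed. We determine the optimal weight and its expected Kullback–Leibler risk for arbitrary growth of $d$, in models made of any number of independent regular blocks. The reciprocal of the optimal weight acquires an additional term that is exponential in $d/n$. When transfer is useful, PGIW achieves its fixed-dimensional risk if and only if $d=o(n)$. The known weight is worse than plain fine-tuning whenever $d/n$ tends to a constant above $\log2$. We extend the formula to outputs that share an input and find the best weight function of $r$. We also show that no sample weights can reduce the risk by more than a fraction of about $n/d$. A blockwise algorithm with a data-driven weight avoids this barrier.

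## 1 INTRODUCTION

Supervised fine-tuning usually relies on few target samples, so it can benefit from the information that went into the pretrained model. When the pretraining samples are available, one can add them to the target likelihood with a discount. The discount that minimizes the expected Kullback–Leibler (K-L) risk has an asymptotic closed form (Zhang et al., 2026). For the case where they are unavailable, Anonymous (2026) proposed PGIW, which imitates them by reweighting the target samples. Theorem 1 of that work states that the optimal balancing weight is

$$\alpha_0=\frac{N_{\rm pre}}{N_{\rm tgt}+tN_{\rm pre}N_{\rm tgt}},$$

where $t$ is the Fisher discrepancy per parameter between the two tasks. Its proof gives the same risk as if the pretraining samples were at hand.

That analysis fixes the dimension, takes the two sample sizes to be comparable, and places the two parameters within $O(N_{\rm tgt}^{-1/2})$ of each other. The first restriction is the most serious, because fine-tuning often adapts more parameters than there are samples. It also hides the cost of importance sampling. In fixed dimension every ratio $r$ tends to one, whereas in high dimension overfitting alone separates the two fitted models, even when the tasks coincide.

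In this work, we compute that cost exactly. We consider models with $k$ regular blocks, where $k$ may grow at any rate. The fixed-dimensional setting is the case $k=1$. Our contributions are the following.

- **Theory.** We prove that the optimal weight satisfies $1/\alpha^*=1/\alpha_0+e^s-1$, where $s=d(t+1/N_{\rm pre}+1/N_{\rm tgt})$. No relation among $d$, $N_{\rm pre}$ and $N_{\rm tgt}$ is required, and the discrepancy per block may vanish arbitrarily slowly (Theorem 1). Theorem 4 treats outputs that depend on a common input.
- **Limits of reweighting.** The best weight function is a truncated affine function of $\log r$. Its gain decays like $N_{\rm tgt}/d$, while that of PGIW decays exponentially in $d/N_{\rm tgt}$ (Theorem 5). No sample weights achieve a gain of larger order (Theorem 6).
- **Algorithm.** Weighting each block by its own ratio restores the fixed-dimensional risk for every $d$. The balancing weight can be computed from the training losses, without a Fisher matrix (Theorem 7).

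## 2 PRELIMINARIES

### 2.1 Importance Sampling

Importance sampling represents a distribution $P'$ by samples from $P$ weighted by $r=dP'/dP$. The variance of $r$ is the divergence $\chi^2(P'\|P)$, which governs the loss of effective sample size (Agapiou et al., 2017). If $\log r\sim\mathcal N(-s/2,s)$, this variance is $e^s-1$.

### 2.2 Regularity and Fisher Information

A sample consists of $k$ independent blocks:

$$P_\theta(x)=\prod_{j=1}^kq_{j,\theta_j}(x_j),\qquad\theta_j\in\Theta_j\subset\mathbb R^p,\qquad d=kp.\tag{1}$$

The families may differ from block to block, and a block may be an input–output pair. We observe $n=N_{\rm tgt}$ i.i.d. samples $X_i=(X_{i1},\dots,X_{ik})$ from $P_{\theta_{\rm tgt}}$. Pretraining used an independent set of $m=N_{\rm pre}$ i.i.d. samples from $P_{\theta_{\rm pre}}$. We write $\Delta=\theta_{\rm pre}-\theta_{\rm tgt}$, and $J(\theta)$ is the Fisher information matrix. Everything except $p$ and the constant $M$ below may depend on $n$.

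**Assumption 1.** For every block $j$:

- (a) $\Theta_j$ is compact and convex, has diameter at most $M$, and contains the balls of radius $1/M$ around $\theta_{{\rm tgt},j}$ and $\theta_{{\rm pre},j}$.
- (b) The partial derivatives of $\log q_{j,\theta}(x)$ in $\theta$ of orders one to three are continuous and bounded by $M$.
- (c) $D(q_{j,\theta}\|q_{j,\theta'})\ge|\theta-\theta'|^2/M$ for $\theta\in\{\theta_{{\rm tgt},j},\theta_{{\rm pre},j}\}$ and all $\theta'\in\Theta_j$.

**Assumption 2.** $n\to\infty$, $m\to\infty$, and $\max_j|\Delta_j|\to0$.

Both assumptions are in force throughout. On a finite alphabet, (b) and (c) hold for any smooth, strictly positive, identifiable family with compact parameter set and nonsingular Fisher information. The log-likelihood need not be concave. The results depend on the following scalars:

$$t=\frac{\Delta^\top J(\theta_{\rm pre})\Delta}{d},\quad\tau=n\Big(t+\frac1m\Big),\quad\gamma=\frac dn,\quad s=\gamma(1+\tau),\quad\chi=e^s-1.\tag{2}$$

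### 2.3 Problem Formulation

Let $\hat\theta_{\rm pre}$ and $\hat\theta_{\rm tgt}$ be the maximum likelihood estimators (MLEs) from the two samples. The PGIW estimator is

$$\hat\theta_{\rm iw}(\alpha)=\arg\max_\theta\sum_{i=1}^n\big(1+\alpha e^{L_i}\big)\log P_\theta(X_i),\qquad L_i=\log\frac{P_{\hat\theta_{\rm pre}}(X_i)}{P_{\hat\theta_{\rm tgt}}(X_i)}.\tag{3}$$

Given the weights, the maximization splits over the blocks. Ties are broken by a measurable rule that depends only on the weighted empirical measure of the block. We use the normalized K-L risk

$$\mathcal R(\hat\theta)=\frac{2n}d\,\mathbb E\,D(P_{\theta_{\rm tgt}}\|P_{\hat\theta}),\qquad\mathcal R(\alpha)=\mathcal R(\hat\theta_{\rm iw}(\alpha)).\tag{4}$$

Plain fine-tuning has $\mathcal R(0)=1+o(1)$. The fixed-dimensional theory gives the weight $\alpha_0=1/\tau$ and the risk $\tau/(1+\tau)$. Transfer is therefore useful to first order when $\tau$ is bounded.

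## 3 PRIOR-GUIDED IMPORTANCE WEIGHTING IN HIGH DIMENSION

### 3.1 Theory of the Optimal Balancing Weight

**Theorem 1.** *(proved in Appendix B.1) Let $d$ depend on $n$ in any way. The **optimal balancing weight** is*

$$\alpha^*=\frac1{\tau+\chi}=\frac{N_{\rm pre}}{N_{\rm tgt}+tN_{\rm pre}N_{\rm tgt}+N_{\rm pre}(e^s-1)},\tag{5}$$

*in the sense that*

$$\mathcal R(\alpha^*)=\inf_{\alpha\ge0}\mathcal R(\alpha)+o(1)=1-\frac1{\tau+e^s}+o(1).\tag{6}$$

*If $s=O(1)$, then uniformly in $\alpha\ge0$,*

$$\mathcal R(\alpha)=Q(\alpha)+o\big(1+Q(\alpha)\big),\qquad Q(\alpha)=\frac{1+\alpha^2(\tau+\chi)}{(1+\alpha)^2}.\tag{7}$$

**Remark 2.** For $k=1$ we have $s\to0$. Then (7) gives the risk expansion of Anonymous (2026) and the optimality of $\alpha_0$, under the explicit regularity conditions above. The new term $\chi$ is the variance of the importance weights. It is at least $e^{d/n}-1$, even for a perfect pretrained model.

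**Corollary 3.** *Let $\tau=O(1)$.*

- *(a) $\inf_\alpha\mathcal R(\alpha)=\tau/(1+\tau)+o(1)$ if and only if $d=o(n)$.*
- *(b) If $d=O(n)$, then*
$$\mathcal R(\alpha_0)=\frac\tau{1+\tau}+\frac\chi{(1+\tau)^2}+o(1)=\mathcal R(\alpha^*)+\frac{\chi^2}{(1+\tau)^2(1+\tau+\chi)}+o(1).$$
- *(c) If $\gamma$ and $\tau$ have finite limits, then $\lim\mathcal R(\alpha_0)>1$ exactly when the limits satisfy $\gamma>\log(2+\tau)/(1+\tau)$. This holds for every $\tau$ once $\gamma>\log2$.*

*Proof.* Part (a) follows from (6), and part (b) follows by substitution in (7). By (b), the limiting risk exceeds one exactly when $\chi>1+\tau$. Finally, $2+\tau\le2^{1+\tau}$. □

### 3.2 Models with a Shared Input

In supervised fine-tuning, several outputs often depend on one input. Let $X=(Z,Y_1,\dots,Y_k)$, and replace (1) by

$$P_\theta(z,y)=P_Z(z)\prod_jq_{j,\theta_j}(y_j\mid z).$$

As in PGIW, the two tasks share $P_Z$. We impose Assumption 1 on each pair $(Z,Y_j)$. An example is multi-label classification with $k$ logistic heads on bounded frozen features with a nonsingular second-moment matrix.

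Let $J_z$ be the conditional Fisher information at $\theta_{\rm tgt}$ given $Z=z$, and define

$$h(z)=\tfrac1d\operatorname{tr}\big(J(\theta_{\rm tgt})^{-1}J_z\big),\qquad s(z)=\Delta^\top J_z\Delta+d\Big(\frac1n+\frac1m\Big)h(z).$$

**Theorem 4.** *(proved in Appendix B.2) In the shared-input model with $\gamma,\tau=O(1)$, expansion (7) holds with $\chi$ replaced by*

$$\chi_Z=\mathbb E\big[h(Z)(e^{s(Z)}-1)\big].\tag{8}$$

*Hence the optimal balancing weight is $1/(\tau+\chi_Z)$.*

The function $h$ is bounded and has mean one, so $\gamma\le\chi_Z=O(\gamma)$. The correction again vanishes exactly when $d=o(n)$. We now return to model (1).

### 3.3 The Optimal Weight Function

The exponential in (6) comes from the form of the weights. Call $f:\mathbb R\to(0,\infty)$ *admissible* if it is twice continuously differentiable and $|f'|,|f''|\le Bf$ for some constant $B$. Let $\hat\theta_f$ be the MLE with sample weights $f(L_i)$. This class contains PGIW and the tempered weights $1+\alpha r^a$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\psi(x)=x\Phi(x)+\phi(x)$.

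**Theorem 5.** *(proved in Appendix B.3) Suppose that $\gamma$ and $\tau$ converge to limits in $(0,\infty)$ and $[0,\infty)$, and denote all limits by the same letters. Let $L\sim\mathcal N(-s/2,s)$. For every admissible $f$,*

$$\mathcal R(\hat\theta_f)\to Q[f]=\frac{\operatorname{Var}f(L)}{(\mathbb Ef(L))^2}+(1-\lambda)^2+\tau\lambda^2,\qquad\lambda=\frac{\mathbb Ef'(L)}{\mathbb Ef(L)}.\tag{9}$$

*The equation $\psi(c_*)=\sqrt s\,(1+\Phi(c_*)/\gamma)$ has a unique solution, and*

$$\inf_fQ[f]=\frac{c_*}{\psi(c_*)}-\frac{\Phi(c_*)}{(1+\tau)(\gamma+\Phi(c_*))}.\tag{10}$$

*The infimum is approached by smoothings of $f^*(x)=(x+s/2+c_*\sqrt s)_+$. As $\gamma\to\infty$ with $\tau$ fixed, it equals $1-\frac1{(1+\tau)(1+\gamma)}+O(e^{-s/3})$.*

The order $1/\gamma$ of this gain is the best possible, even for weights chosen with knowledge of the target.

**Theorem 6.** *(proved in Appendix B.4) Let $\pi$ be any probability vector on the $n$ samples, possibly depending on all the data and on the true parameters. Let $\hat\theta_\pi$ maximize $\sum_i\pi_i\log P_\theta(X_i)$. Then, for a constant $C=C(p,M)$ and uniformly in the choice of $\pi$,*

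$$\mathcal R(\hat\theta_\pi)\ge1-\gamma^{-1}-C\gamma^{-3/2}-o(1).\tag{11}$$

Theorem 5 with $\tau=0$ shows that the coefficient of $\gamma^{-1}$ in (11) cannot be improved.

### 3.4 Practical Algorithm

**Blockwise Weighting.** Theorem 6 applies when all blocks of a sample receive the same weight. Write $L_i=\sum_j\xi_{ij}$, where $\xi_{ij}$ is the log-ratio of block $j$, and define

$$\hat\theta_{\rm blk}(\alpha)=\arg\max_\theta\sum_{i,j}\big(1+\alpha e^{\xi_{ij}}\big)\log q_{j,\theta_j}(X_{ij}).\tag{12}$$

**Estimating the Discrepancy.** The quantity $-\frac1n\sum_iL_i$ is the drop in training loss achieved by plain fine-tuning. We set

$$\hat s=\max\Big\{\gamma,\,-\frac2n\sum_iL_i\Big\},\qquad\hat\tau=\frac{\hat s}\gamma-1.\tag{13}$$

The algorithm fine-tunes once, records the log-ratios, evaluates (13), and fine-tunes again with the resulting weights. It needs neither $N_{\rm pre}$ nor a Fisher matrix.

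**Theorem 7.** *(proved in Appendix B.5)*

- *(a) For any growth of $d$, we have $\mathcal R(\hat\theta_{\rm blk}(1/\tau))=\tau/(1+\tau)+o(1)$.*
- *(b) If $d\to\infty$ and $\tau=O(1)$, the same holds with the weight $1/(\hat\tau+1/n)$.*
- *(c) If moreover $d=O(n)$, then PGIW with the weight $1/(\hat\tau+e^{\hat s}-1)$ attains the optimal risk (6).*

## 4 NUMERICAL ILLUSTRATION

Table 1 evaluates the limiting formulas at $\tau=1$, where $\alpha_0=1$ and the fixed-dimensional theory predicts risk $0.5$. At $d=n$, the weight $\alpha_0$ more than doubles the risk of plain fine-tuning. The corrected weight $\alpha^*\approx0.135$ lowers it by about 12%.

Table 1: Limiting normalized K-L risk at $\tau=1$.

| Method | $d/n=0.25$ | $d/n=1$ | $d/n=2$ |
|---|---|---|---|
| Plain fine-tuning | 1 | 1 | 1 |
| PGIW with $\alpha_0$ | 0.662 | 2.097 | 13.900 |
| PGIW with $\alpha^*$ | 0.622 | 0.881 | 0.982 |
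| Optimal weight function | 0.600 | 0.750 | 0.833 |
| Blockwise weighting | 0.500 | 0.500 | 0.500 |

## 5 RELATED WORK

The closest result is Theorem 1 of Anonymous (2026), which builds on the fixed-dimensional source weights of Zhang et al. (2026); see also Tong et al. (2021). Reznik (2026) obtains the corresponding law for adaptive coding and estimates the discrepancy by a bias-corrected divergence. Estimator (13) is of the same kind, and it is a likelihood version of the shrinkage rule of James & Stein (1961). Jain et al. (2024) weight accessible surrogate data, including in high dimension. Sanyal et al. (2025) and Wang et al. (2026) weight samples or tokens using the pretrained model.

High-dimensional weighted estimation has been analyzed for label-free selection (Kolossov et al., 2023) and last-layer retraining (Stromberg et al., 2025). In our problem the weights also depend on an MLE fitted to the same samples. In fixed dimension, such a fitted denominator is known to reduce variance (Henmi et al., 2007).

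The log-normal behavior and collapse of importance weights in high dimension are classical (Bengtsson et al., 2008; see also Chatterjee & Diaconis, 2018). Localizing the weights is a known remedy in particle filtering (Rebeschini & van Handel, 2015), and (12) adopts that idea. Truncated linear weights appear in survey calibration (Deville & Särndal, 1992). Our proofs leave out one block at a time, in the spirit of El Karoui et al. (2013). To our knowledge, the risk formulas (6)–(10) and the bound (11) are new.

## 6 CONCLUSION

We determined the optimal balancing weight of PGIW for block models of every dimension. When transfer is useful, replacing the pretraining data by importance weights is free to first order exactly when $d=o(n)$. Beyond that range the weight must be reduced as in (5), and logarithmic weights retain more of the benefit. When $d\gg n$, no sample weights help to first order, while blockwise weights still attain the fixed-dimensional risk.

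# APPENDIX

## A NOTATION

The constants $c,C>0$ depend only on $p$, $M$, $B$ and any bounds assumed in the statement being proved. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\nu g=\int g\,d\nu$. The notation $U=O_*(b)$ means that $(\mathbb E|U|^N)^{1/N}\le C_Nb$ for every $N$. Likewise, $U=o_*(b)$ means that every absolute moment of $U/b$ tends to zero. All estimates are uniform over the blocks.

By Assumption 1, the block Fisher matrices at the true parameters have eigenvalues in $[c,C]$. After an affine change of coordinates in each block, we may assume that $\theta_{\rm tgt}=0$ and $J(\theta_{\rm tgt})=I$. Within one block we often drop the index $j$.

| Notation | Description |
|---|---|
| $P$, $\hat P$ | Target law and empirical measure of the block |
| $\ell_\theta$, $S$, $S_i$, $\bar S$ | $\log q_\theta$, the score $\nabla\ell_0$, its value $S(X_i)$, and $\hat PS$ |
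| $u$, $a$, $v$ | Target MLE, pretraining MLE, and $a-u$ |
| $D(\theta)$ | $D(q_0\Vert q_\theta)$ |
| $\sigma_j^2$ | $\Delta_j^\top J_j(\theta_{{\rm pre},j})\Delta_j+p/m+p/n$ |
| $\tau_j$ | $n\sigma_j^2/p-1$ |

Thus $\sum_j\sigma_j^2=s$, $\frac1k\sum_j\tau_j=\tau$, and $\sigma_{\max}=\max_j\sigma_j\to0$.

## B PROOF

### B.1 Proof of Theorem 1

We first analyze a single block, treating the contribution of the other blocks to the weights as fixed. We then find the distribution of that contribution and combine the blocks.

Assumption 1 gives

$$c|\theta|^2\le D(\theta)\le C|\theta|^2,\qquad2D(\theta)=|\theta|^2+O(|\theta|^3).\tag{14}$$

For a signed measure $\mu$, let

$$\|\mu\|=\sup_\theta\big(|\mu\nabla\ell_\theta|+|\mu\nabla^2\ell_\theta|\big)+|\mu(SS^\top)|.$$

For independent $X_i$ with laws $P_i$, and deterministic $y\in\mathbb R^n$,

$$\Big\|\sum_iy_i(\delta_{X_i}-P_i)\Big\|=O_*(|y|).\tag{15}$$

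Indeed, by Hoeffding's inequality each entry is sub-Gaussian at scale $C|y|$, and its increments are sub-Gaussian at scale $C|y||\theta-\theta'|$. The index set is bounded in $\mathbb R^p$, so Dudley's tail bound applies (Vershynin, 2018, Theorem 8.1.6).

**Lemma 8.** *Let $\nu$ be a probability measure, and let $T$ maximize $\nu\ell_\theta$. Then*

$$|\nu S+(\nu\nabla^2\ell_0)T|\le C|T|^2,\qquad D(T)\ge c|\nu S|^2.\tag{16}$$

*Suppose that a probability measure $\mu$ satisfies $\mu(\ell_0-\ell_\theta)\ge\rho|\theta|^2$ for all $\theta$, where $0<\rho\le1$. With $H=-\mu\nabla^2\ell_0$,*

$$|T|\le\|\nu-\mu\|/\rho,\qquad|HT-\nu S|\le C\|\nu-\mu\|^2/\rho^2.\tag{17}$$

*Proof.* If $T$ is interior, the first bound in (16) is the Taylor expansion of $\nu\nabla\ell_T=0$. Otherwise $|T|\ge c$, and the bound holds because its left side is bounded. It implies $|\nu S|\le C|T|$, which gives the second bound. Next,

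$$0\le\nu(\ell_T-\ell_0)\le-\rho|T|^2+\|\nu-\mu\||T|.$$

Finally, (16) gives $|HT-\nu S|\le\|\nu-\mu\||T|+C|T|^2$. □

Taking $\mu=P$ and using (14), we obtain the deterministic expansion

$$2D(T)=|\nu S|^2+O(\|\nu-P\|^3).\tag{18}$$

By (15) and (17), $u=\bar S+O_*(1/n)$. In the same way, $a=\Delta+J_{\rm pre}^{-1}\bar S_{\rm pre}+O_*(1/m)$. Here $\bar S_{\rm pre}$ is the mean pretraining score at $\theta_{\rm pre}$, and $J_{\rm pre}=I+O(|\Delta|)$ is the Fisher matrix there. Since $a$ and $u$ are independent,

$$\varepsilon:=|a|+|u|=O_*(\sigma),\qquad\mathbb E|a|^2=\sigma^2-\frac pn+O(\sigma^3),\qquad\mathbb E|v|^2=\sigma^2+O(\sigma^3).\tag{19}$$

The block log-ratios $\xi_i=\ell_a(X_i)-\ell_u(X_i)$ satisfy

$$|\xi_i|\le C\varepsilon\le C',\qquad\xi_i=v^\top S_i+O(\varepsilon^2).\tag{20}$$

**Lemma 9.** *Fix $b\in\mathbb R^n$ and an admissible $f$. Let $T$ maximize $\sum_if(b_i+\xi_i)\ell_\theta(X_i)$ in block $j$, and put $\mathcal R_j=\frac{2n}p\mathbb ED(T)$. Define*

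$$\pi_i=\frac{f(b_i)}{\sum_lf(b_l)},\qquad\eta_i=\frac{f'(b_i)}{f(b_i)},\qquad\lambda=\sum_i\pi_i\eta_i,$$

$$K=(n|\pi|^2-1)+(1-\lambda)^2+\lambda^2\tau_j.$$

*Let $\kappa=n|\pi|^2+\Lambda^2(1+\tau_j)$, where $\Lambda=1$ in general, and one may take $\Lambda=\lambda$ if $f(x)=1+\alpha e^x$. Then, uniformly in $b$ and $\alpha$,*

$$|\mathcal R_j-K|\le C\kappa(|\pi|+\sigma),\qquad\mathcal R_j\ge cK-C\kappa\sigma.\tag{21}$$

*Proof.* The factors $\omega_i=f(b_i+\xi_i)/f(b_i)$ lie in $[c,C]$ and equal $1+\eta_i\xi_i+O(\xi_i^2)$. For $f=1+\alpha e^x$ they equal $1+\eta_i(e^{\xi_i}-1)$ exactly, with $\eta_i\in[0,1]$. In both cases (20) gives

$$\sum_i\pi_i|\omega_i-1|\le C\Lambda\varepsilon,\qquad\sum_i\pi_i|\omega_i-1-\eta_iv^\top S_i|\le C\Lambda\varepsilon^2.\tag{22}$$

Let $\Omega=\sum_i\pi_i\omega_i$ and $\nu=\Omega^{-1}\sum_i\pi_i\omega_i\delta_{X_i}$, so that $T$ maximizes $\nu\ell_\theta$. Put $\zeta=|\pi|+\Lambda\sigma$. By (15) and (22),

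$$\|\nu-P\|=O_*(\zeta),\tag{23}$$

$$\Omega\,\nu S=\sum_i\pi_iS_i+\Big(\sum_i\pi_i\eta_iS_iS_i^\top\Big)v+O(\Lambda\varepsilon^2).\tag{24}$$

The matrix in (24) is $\lambda I+O_*(|\pi|)$ by (15). Also $(\Omega-1)\nu S=O_*(\zeta\sigma)$. Finally, $v=a-\bar S+O_*(1/n)$, and $1/n\le\zeta\sigma$. Therefore

$$\nu S=V+O_*(\zeta\sigma),\qquad V=\sum_i\Big(\pi_i-\frac\lambda n\Big)S_i+\lambda a=O_*(\zeta).$$

The $S_i$ are independent and centered, have covariance $I$, and are independent of $a$. By (19),

$$\mathbb E|\nu S|^2=p\Big(|\pi|^2-\frac{2\lambda}n\Big)+\lambda^2\sigma^2+O(\zeta^2\sigma)=\frac pnK+O(\zeta^2\sigma).$$

We have $n\zeta^2\le C\kappa$ and $\zeta\le|\pi|+\sigma$. The first claim now follows from (18) and (23), and the second from (16). □

**Lemma 10.** *Let $b_i=L_i$ for all $i$, or let $b_i=L_i-\xi_{ij}$ for an arbitrary sequence $j=j_n$. For fixed real $x$ and $y$,*

$$\log\mathbb Ee^{xb_1+yb_2}=\frac s2(x^2-x+y^2-y)+o(1+s).\tag{25}$$

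- *(a) Suppose that $s\to s_\infty<\infty$, and let $L\sim\mathcal N(-s_\infty/2,s_\infty)$. For continuous $\varphi$ of at most exponential growth, $\frac1n\sum_i\varphi(b_i)=\mathbb E\varphi(L)+o_*(1)$.*
- *(b) If $s\to\infty$, then $n\sum_ie^{2b_i}/(\sum_ie^{b_i})^2\to\infty$ in probability.*

*Proof.* In one block, $\hat P\nabla\ell_u$ vanishes when $u$ is interior, and it is $O(|u|^2)$ otherwise. Expanding around $u$, and using (15) and (20), we get

$$\bar\xi:=\frac1n\sum_i\xi_i=-\frac{|v|^2}2+O_*(\sigma^3),\qquad\frac1n\sum_i\xi_i^2=|v|^2+O_*(\sigma^3).\tag{26}$$

The $\xi_i$ are exchangeable. Hence $\mathbb E\xi_1=-\sigma^2/2+O(\sigma^3)$ and $\mathbb E\xi_1^2=\sigma^2+O(\sigma^3)$. Moreover,

$$\mathbb E\xi_1\xi_2=\frac{n\mathbb E\bar\xi^2-\mathbb E\xi_1^2}{n-1}=O(\sigma^4).$$

The $\xi_i$ are bounded and $O_*(\sigma)$, so

$$\mathbb Ee^{x\xi_1+y\xi_2}=1+\frac{\sigma^2}2(x^2-x+y^2-y)+O(\sigma^3).$$

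Multiplying over the independent blocks proves (25).

(a) By (25), the pair $(b_1,b_2)$ converges in law to two independent copies of $L$, and all its exponential moments are bounded. By exchangeability, the mean of $\frac1n\sum_i\varphi(b_i)$ tends to $\mathbb E\varphi(L)$ and its variance tends to zero. All its moments are bounded by Jensen's inequality, which gives the claim.

(b) Put $G_i=(b_i-\mathbb Eb_i)/\sqrt s$. The covariance matrix of $(G_1,G_2)$ tends to $I$. The third absolute moments of the block summands add up to $O(\sigma_{\max}/\sqrt s)$. Lyapunov's theorem and exchangeability then show that, for fixed $x$, the fraction of indices with $G_i>x$ tends to $1-\Phi(x)$ in probability.

Comparison with the indices having $G_i>x+1$ shows that those with $G_i\le x$ carry a fraction $O_P(e^{-\sqrt s})$ of $\sum_ie^{b_i}$. By Cauchy–Schwarz on the indices with $G_i>x$, the ratio in (b) is at least $1/(1-\Phi(x))-o_P(1)$. Since $x$ is arbitrary, (b) follows. □

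Because $j_n$ is arbitrary, these limits are uniform in $j$. In case (a) we may also divide by the average of an admissible $f$, since

$$\Big(\frac1n\sum_if(b_i)\Big)^{-1}\le\frac1n\sum_i\frac1{f(b_i)}=O_*(1).$$

**Combining the blocks.** For each $j$, condition on the target and pretraining data of all other blocks. Apply Lemma 9 with $b_i=L_i-\xi_{ij}$ and $f=1+\alpha e^x$. The K-L divergence is additive over the blocks, so $\mathcal R(\alpha)=\frac1k\sum_j\mathbb E\mathcal R_j$. Define

$$\bar r_j=\frac1n\sum_ie^{b_i},\qquad\hat\chi_j=\frac{\frac1n\sum_ie^{2b_i}}{\bar r_j^2}-1.$$

Then $\lambda_j=\alpha\bar r_j/(1+\alpha\bar r_j)$ and $n\pi_i=1-\lambda_j+\lambda_je^{b_i}/\bar r_j$. Consequently

$$n|\pi|^2=1+\lambda_j^2\hat\chi_j,\qquad K_j=(1-\lambda_j)^2+\lambda_j^2(\tau_j+\hat\chi_j),\qquad\kappa_j\le K_j+2.\tag{27}$$

By passing to subsequences, we may assume that $s$ converges in $[0,\infty]$.

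*Bounded $s$.* Lemma 10(a) gives $\bar r_j=1+o_*(1)$ and $\hat\chi_j=\chi+o_*(1)$, so $|\pi|=O_*(n^{-1/2})$. With $\beta=\alpha/(1+\alpha)$, we have $|\lambda_j-\beta|\le\beta|\bar r_j-1|$. By (21) and (27), uniformly in $j$ and $\alpha$,

$$\mathbb E\mathcal R_j=(1-\beta)^2+\beta^2(\tau_j+\chi)+o(1+\beta^2\tau_j).$$

Averaging over $j$ proves (7). The quadratic $Q=(1-\beta)^2+\beta^2(\tau+\chi)$ is minimized at $\beta=1/(1+\tau+\chi)$, that is, at $\alpha=\alpha^*$. Its minimum is $1-1/(\tau+e^s)$, which proves (6).

*Lower bound for $s\to\infty$.* Fix $A>0$. By Lemma 10(b), the event $\hat\chi_j\ge A$ has probability $1-o(1)$. On this event, $K_j\ge A/(1+A)$ for every $\alpha$. If $|\pi|\le n^{-1/4}$, the first bound in (21) gives $\mathcal R_j\ge A/(1+A)-o(1)$. Otherwise $K_j\ge\sqrt n-1$, and the second bound gives $\mathcal R_j\ge1$ for large $n$. Since $A$ is arbitrary, $\inf_\alpha\mathcal R(\alpha)\ge1-o(1)$.

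*Upper bound for $s\to\infty$.* Put $U_j=\lambda_j^2(\tau_j+\hat\chi_j)$. Then $K_j\le1+U_j$ and $|\pi|\le\min\{1,(1+U_j)/\sqrt n\}$. Hence (21) gives $\mathcal R_j\le1+CU_j+o(1)$. Since $\lambda_j\le\min\{1,\alpha\bar r_j\}$,

$$U_j\le\tau_j(\alpha\bar r_j)^{3/2}+\frac{\alpha^2}n\sum_ie^{2b_i}.$$

By Jensen's inequality and (25),

$$\frac1k\sum_j\mathbb EU_j\le\tau\alpha^{3/2}e^{(3/8+o(1))s}+\alpha^2e^{(1+o(1))s}.$$

At $\alpha=\alpha^*$ we have $\tau\alpha\le1$ and, for large $s$, $\alpha\le2e^{-s}$. Both terms therefore vanish, and $\mathcal R(\alpha^*)\le1+o(1)$. This proves (6) in the remaining case. □

### B.2 Proof of Theorem 4

Here $k\le Cn$ and $m\ge cn$, and the K-L divergence is still additive over the blocks. In block $j$, let $P^z$ be the target law of $(Z,Y_j)$ given $Z=z$. Then $P^zS=0$, and $I_j(z):=P^z(SS^\top)=-P^z\nabla^2\ell_0$ is bounded and has mean $I$.

**Fixing the inputs.** Call the inputs *good* if $\|\frac1n\sum_iP^{Z_i}-P\|\le n^{-1/3}$ in every block, and the analogous bounds hold for the pretraining inputs. The proof of (15) also applies to these averages of conditional expectations. By Markov's inequality and a union bound, the inputs are good with probability $1-O(n^{-2})$. The loss is at most $Cd$, so bad inputs contribute $o(1)$ to $\mathcal R$.

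We now condition on good inputs, which makes the blocks independent. All estimates below are uniform in these inputs and in $\alpha$. The function $(\frac1n\sum_iP^{Z_i}-P)\ell_\theta$ has zero gradient at $0$, and its Hessian is bounded by $n^{-1/3}$. Hence

$$\frac1n\sum_iD_i(\theta)\ge c|\theta|^2,\qquad\text{where }D_i(\theta):=P^{Z_i}(\ell_0-\ell_\theta)\in[0,C|\theta|^2].\tag{28}$$

Applying Lemma 8 and (15) to both samples gives $\varepsilon=O_*(\sigma)$ and

$$u=\bar S+o_*(n^{-1/2}),\qquad\mathbb Euu^\top=\frac In+o\Big(\frac1n\Big),\qquad\mathbb Eaa^\top=\Delta\Delta^\top+\frac Im+o(\sigma^2).$$

**The log-ratios.** Let $u'$ be the target MLE without sample $i$. It is $O_*(n^{-1/2})$ by the same argument. Outside an event whose probability is smaller than any power of $1/n$, the quantities $|u|$, $|u'|$ and $\|\hat P-P\|$ are at most $n^{-1/4}$. Subtracting the two score equations then gives

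$$\big(I+O(n^{-1/4})\big)(u-u')=\nabla\ell_{u'}(X_i)/n.$$

Thus $u-u'=S_i/n+o_*(1/n)$. A Taylor expansion at $0$ yields

$$\xi_i=(a-u')^\top S_i-\frac{|S_i|^2}n+\frac12\operatorname{tr}\big[\nabla^2\ell_0(X_i)(aa^\top-u'u'^\top)\big]+o_*(\sigma^2).$$

Put $\sigma_j^2(z)=\Delta_j^\top I_j(z)\Delta_j+(\frac1n+\frac1m)\operatorname{tr}I_j(z)$, so that $\sum_j\sigma_j^2(z)=s(z)\le C$. Since $(a,u')$ is independent of $X_i$, we obtain $\mathbb E\xi_i=-\sigma_j^2(Z_i)/2+o(\sigma^2)$.

For $i\ne l$, let $v'=a-\bar S+(S_i+S_l)/n$, which is independent of $(X_i,X_l)$. By (20), $\xi_i=v'^\top S_i+o_*(\sigma)$, and likewise for $\xi_l$. Hence $\mathbb E\xi_i^2=\sigma_j^2(Z_i)+o(\sigma^2)$ and $\mathbb E\xi_i\xi_l=o(\sigma^2)$. As in Lemma 10, the variables $r_i=e^{L_i-\xi_{ij}}$ therefore satisfy

$$\mathbb Er_i^xr_l^y=\exp\Big\{\frac{x^2-x}2s(Z_i)+\frac{y^2-y}2s(Z_l)\Big\}+o(1).$$

They thus have bounded positive and negative moments, means $1+o(1)$, variances $e^{s(Z_i)}-1+o(1)$, and covariances $o(1)$. In particular, $\frac1n\sum_i\varphi_i(r_i-1)=o_*(1)$ for bounded deterministic $\varphi_i$.

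**The weighted estimator.** Use the notation of Lemma 9 with $b_i=\log r_i$, and let $\beta=\alpha/(1+\alpha)$. The last paragraph gives $n\pi_i=1-\beta+\beta r_i+o_*(1)$ and $n\pi_i\eta_i=\beta r_i+o_*(1)$. Therefore

$$H:=\sum_i\pi_iI_j(Z_i)=I+o_*(1),\qquad H':=\sum_i\pi_i\eta_iI_j(Z_i)=\beta I+o_*(1).$$

Take $\mu=\sum_i\pi_iP^{Z_i}$. By (28) and Cauchy–Schwarz,

$$c|\theta|^4\le\Big(\sum_i\pi_iD_i\Big)\Big(\frac1n\sum_i\frac{D_i}{n\pi_i}\Big).$$

Hence Lemma 8 applies with $1/\rho=\frac Cn\sum_i(n\pi_i)^{-1}=O_*(1)$.

The bounds (22) and (24) are pathwise, and (15) applies conditionally on the other blocks. They give $\|\nu-\mu\|=O_*(\sigma)$ and $\nu S=\sum_i\pi_iS_i+H'v+O_*(\sigma^2)$. By (17), we have $T=O_*(\sigma)$ and

$$T=\sum_i\Big(\pi_i-\frac\beta n\Big)S_i+\beta a+o_*(\sigma).$$

Since $\pi$, $(S_i)_i$ and $a$ are independent,

$$2\mathbb ED(T)=\frac1{n^2}\sum_i\big[(1-\beta)^2+\beta^2(e^{s(Z_i)}-1)\big]\operatorname{tr}I_j(Z_i)+\frac pn\beta^2\tau_j+o(\sigma_j^2).$$

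Sum over $j$, using $\sum_j\operatorname{tr}I_j(z)=d\,h(z)$, and divide by $\gamma$. The resulting main term is bounded, so removing the restriction to good inputs changes its mean by $o(1)$. That mean is $(1-\beta)^2+\beta^2(\tau+\chi_Z)$. □

### B.3 Proof of Theorem 5

Apply Lemma 9 with $b_i=L_i-\xi_{ij}$ and $\Lambda=1$. Write $w=f(L)/\mathbb Ef(L)$. Lemma 10(a) gives $n|\pi|^2=\mathbb Ew^2+o_*(1)$ and $\lambda_j=\lambda+o_*(1)$. Hence

$$\mathbb E\mathcal R_j=\mathbb Ew^2-2\lambda+(1+\tau_j)\lambda^2+o(1+\tau_j).$$

Averaging over $j$ proves (9).

Write $L=\sqrt s\,G-s/2$ with $G$ standard normal. By Gaussian integration by parts, $Q[f]=F(w)$, where

$$F(w)=\mathbb Ew^2-2\lambda(w)+(1+\tau)\lambda(w)^2,\qquad\lambda(w)=\mathbb E[wG]/\sqrt s.$$

We minimize $F$ over all square-integrable $w\ge0$ with $\mathbb Ew=1$.

The function $\psi(x)=\mathbb E(G+x)_+$ is continuous and ranges from $0$ to $\infty$, so a root $c_*$ exists. Abbreviate $\psi=\psi(c_*)$ and $\Phi=\Phi(c_*)$, and let $w^*=(G+c_*)_+/\psi$. The equation for $c_*$ gives

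$$\lambda^*:=\lambda(w^*)=\frac\Phi{\psi\sqrt s}=\frac\Phi{(1+\tau)(\gamma+\Phi)},\qquad1-(1+\tau)\lambda^*=\frac{\sqrt s}\psi.$$

Expanding the quadratic $F$ around $w^*$, we find

$$F(w)-F(w^*)\ge2\,\mathbb E\big[(w^*-G/\psi)(w-w^*)\big]+\mathbb E(w-w^*)^2.$$

Now $w^*-G/\psi=(c_*+(-G-c_*)_+)/\psi$. The first expectation therefore equals $\mathbb E[(-G-c_*)_+w]/\psi\ge0$. Thus $w^*$ is the unique minimizer, and the root is also unique. Moreover,

$$\mathbb E(w^*)^2=\frac\Phi{\psi^2}+\frac{c_*}\psi=\lambda^*\big(1-(1+\tau)\lambda^*\big)+\frac{c_*}\psi,$$

so $F(w^*)=c_*/\psi-\lambda^*$.

The functions $A^{-1}\log(1+e^{A(x+s/2+c_*\sqrt s)})$ are admissible and converge uniformly to $f^*$ as $A\to\infty$. This proves (10). For large $\gamma$, we have $c_*\ge\sqrt s-1$, and both $\psi-c_*$ and $1-\Phi$ lie in $[0,\phi(c_*)]$. This gives the stated expansion. □

### B.4 Proof of Theorem 6

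We use two facts about an $n\times k$ matrix $A$ with independent, centered, bounded entries (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Each holds with probability at least $1-2e^{-x^2}$.

- $\|A\|_{\rm op}\le C(\sqrt n+\sqrt k+x)$.
- If the entries have unit variance, then $|A^\top y|\ge(\sqrt k-C\sqrt n-Cx)|y|$ for all $y$.

We may assume that $\gamma$ exceeds a large constant, since otherwise (11) is trivial for large $C$. Let $\mathbf S$ be the $n\times d$ matrix of scores, and let $\mathbf S_{\mathcal B}$ consist of its columns from a set $\mathcal B$ of blocks. Define

$$g_j(y)=\Big|\sum_iy_iS_{ij}\Big|+\Big|\sum_iy_i\big(\nabla^2\ell_{j,0}(X_{ij})+I\big)\Big|.$$

Fixing one coordinate of the score, or of the centered Hessian, gives an $n\times k$ matrix with independent entries. Hence, on an event $\mathcal E$ of probability $1-o(1)$,

$$|\mathbf S^\top y|^2\ge d(1-C\gamma^{-1/2})|y|^2,\qquad\sum_jg_j(y)^2\le Cd|y|^2,\qquad\|\mathbf S_{\mathcal B}\|_{\rm op}^2\le Cn+o(d)\tag{29}$$

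for all $y$ and all $\mathcal B$ with $|\mathcal B|\le kn^{-1/3}$. The last bound uses a union bound over $\exp(Ckn^{-1/3}\log n)$ sets.

Work on $\mathcal E$, and let $\mathcal D=2\sum_jD(T_j)$ be twice the loss of $\hat\theta_\pi$. By (16) and (29), $\mathcal D\ge cd|\pi|^2$. So either $\mathcal D\ge\gamma$, or $|\pi|^2\le C/n$.

In the second case, the set $\mathcal B=\{j:g_j(\pi)>n^{-1/4}\}$ has at most $Cd/\sqrt n\le kn^{-1/3}$ elements for large $n$. For $j\notin\mathcal B$,

$$2D(T_j)\ge(1-Cn^{-1/4})\Big|\sum_i\pi_iS_{ij}\Big|^2.$$

If $|T_j|$ exceeds a large multiple of $n^{-1/4}$, this follows from (14). Otherwise (16) gives $|\sum_i\pi_iS_{ij}-T_j|\le Cn^{-1/4}|T_j|$, and (14) applies again.

Let $\bar S=\mathbf S^\top\mathbf 1/n\in\mathbb R^d$ and $y=\pi-\mathbf 1/n$, so that $y\perp\mathbf 1$. By (29),

$$\begin{aligned}\sum_{j\notin\mathcal B}\Big|\sum_i\pi_iS_{ij}\Big|^2&\ge|\bar S+\mathbf S^\top y|^2-2|\bar S_{\mathcal B}|^2-2|\mathbf S_{\mathcal B}^\top y|^2\\&\ge|\bar S|^2-2|\bar S_{\mathcal B}|^2+2y^\top(\mathbf S\bar S-\gamma\mathbf 1)+d'|y|^2,\end{aligned}$$

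where $d'=d(1-C\gamma^{-1/2}-o(1))$ is deterministic. Minimize the last two terms over $y$. In both cases we obtain $\mathcal D\ge(1-o(1))(\gamma-W)$ on $\mathcal E$, where

$$W=\big||\bar S|^2-\gamma\big|+2\Big(kn^{-1/3}\sum_j|\bar S_j|^4\Big)^{1/2}+\frac{|\mathbf S\bar S-\gamma\mathbf 1|^2}{d'}.$$

The $\bar S_j$ are independent, with $\mathbb E|\bar S_j|^2=p/n$ and $\mathbb E|\bar S_j|^4\le C/n^2$. The first two terms of $W$ therefore have mean $o(\gamma)$.

For the third term, let $\mathbf S_i$ be the $i$th row of $\mathbf S$. Then

$$(\mathbf S\bar S)_i=\frac1n|\mathbf S_i|^2+\frac1n\sum_{l\ne i}\langle\mathbf S_i,\mathbf S_l\rangle.$$

These summands are uncorrelated, so this entry has mean $\gamma$ and variance at most $(Cd+nd)/n^2$. Hence $\mathbb EW\le1+C\gamma^{-1/2}+o(\gamma)$. Finally, $\mathbb E\mathcal D\ge(1-o(1))(\gamma\,\mathbb P(\mathcal E)-\mathbb EW)$, and division by $\gamma$ gives (11). □

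### B.5 Proof of Theorem 7

For (a), apply Lemma 9 with $b=0$. Then $\pi$ is uniform and $\lambda=\beta=\alpha/(1+\alpha)$. Thus

$$\mathcal R_j=(1-\beta)^2+\beta^2\tau_j+o(1+\beta^2\tau_j).$$

Average over $j$ and take $\beta=1/(1+\tau)$.

For (b) and (c), equation (26) gives $-\frac2n\sum_iL_i=\sum_j|v_j|^2+O_*(\sigma_{\max}s)$. The $v_j$ are independent, and

$$\operatorname{Var}|v_j|^2\le\mathbb E\big(|v_j|^2-|\Delta_j|^2\big)^2\le C\sigma_j^2\Big(\frac1n+\frac1m\Big)\le\frac{C\sigma_j^2s}d.$$

Together with (19), $s\ge\gamma$ and $d\to\infty$, this shows that $\hat s/s\to1$ in probability. In both (b) and (c), the values of $\alpha/(1+\alpha)$ at the estimated weight and at the deterministic weight therefore differ by $o_P(1)$.

In block $j$, the weighted empirical measure is $(1-\lambda)\hat P+\lambda\tilde P$. Here $\tilde P$ has weights proportional to $e^{\xi_{ij}}$ in (b) and to $e^{L_i}$ in (c). The coefficient is $\lambda=\alpha\bar r/(1+\alpha\bar r)$, where $\bar r$ is the mean of these ratios. We have $\bar r=1+o_*(1)$, by (20) in case (b) and by Lemma 10(a) in case (c). The coefficients $\hat\lambda,\lambda^*\in[0,1]$ for the two weights thus differ by $o_*(1)$.

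Put $\delta_j=\|\hat P-P\|+\|\tilde P-P\|$. Applying (23) with $f(x)=e^x$ gives $\delta_j=O_*(\sigma_j)$, because $|\pi|=O_*(n^{-1/2})$ in both cases. By (18), simultaneously for all $\lambda\in[0,1]$,

$$2D(T_j)=|(1-\lambda)\hat PS+\lambda\tilde PS|^2+O(\delta_j^3).$$

The two expected losses therefore differ by at most

$$C\sum_j\mathbb E\big(\delta_j^2|\hat\lambda-\lambda^*|+\delta_j^3\big)=o(s)=o(\gamma).$$

Parts (b) and (c) now follow from part (a) and Theorem 1. □

## C LIMITATIONS

- **Model class.** The blocks have separate parameters, fixed size and bounded derivatives. Autoregressive models and parameters shared across a growing number of outputs are not covered. We report no experiments on language models.
- **Estimator.** We analyze the two-stage estimator (3), which is the subject of Theorem 1 of Anonymous (2026). The self-consistent variant used in that paper's experiments is a different estimator.
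- **Optimality.** The results are first order in the scale $d/(2n)$. For finite $d/n$, Theorem 5 is exact among admissible functions of the likelihood ratio. The exact optimum over all sample weights remains open, and Theorem 6 gives only a bound on it.
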